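# The expected number of deep local minima of a randomly tilted sum of linear ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent algorithm for minimizing a sum of $p$ linear ratios branches on $p-1$ variables, each combining a ratio $r_i$ with a quotient $s_i$ of denominators. We ask how many local minima remain when a random linear function of such variables is added to the objective. We fix $p$, the size of the uniform noise, a bound on the numerators, and positive lower and upper bounds on the denominators. For the variables $s_i+\beta_ir_i$, with fixed $\beta_i$ and small enough noise, the largest possible expected number of local minima of depth at least $\epsilon$ has order $\epsilon^{-k_-/2}\log^{k_0}(1/\epsilon)$. Here $k_-$ and $k_0$ count the negative and the zero coefficients $\beta_i$. If instead the constant terms of the numerators are random, the order is $\log^{p-1}(1/\epsilon)$. The upper bounds hold over all compact convex sets, independently of the dimension, and polytopes attain them up to constant factors.

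**Keywords:** global optimization; fractional program; local minima; smoothed analysis; self-concordant barrier

**Mathematics Subject Classification:** 90C32, 90C26

## 1. Introduction

We study the problem

$$
(\mathrm{SLR})\qquad \min\ \varphi(x)=\sum_{i=1}^p\frac{N_i(x)}{D_i(x)}\quad\text{s.t.}\quad x\in X,
$$

where $p\ge2$, the functions $N_i,D_i$ are affine, and $X\subset\mathbb R^n$ is nonempty, compact and convex. We assume that, for some $L\geq1$,

$$
|N_i|\le L,\qquad L^{-1}\le D_i\le L\quad\text{on }X,\qquad i=1,\dots,p. \tag{1.1}
$$

Sums of ratios arise when several rates or returns are optimized together [1]. The general problem is NP-hard [2], and it is usually solved by branch and bound. Jiao and Liu [3] branch in dimension $p$. Zhang et al. [4] and Shen et al. [5] reach dimension $p-1$ through the Charnes–Cooper transformation [6]. Zhang, Gao, Qiao and Sun [7] obtain a second-order cone relaxation by branching on

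$$
\mu_i=r_i+\alpha_is_i,\qquad r_i=\frac{N_i}{D_i},\quad s_i=\frac{D_i}{D_p},\quad \alpha_i>0,\quad i<p.
$$

In [7], the term $\alpha_is_i$ is added and subtracted in order to complete a square. Do the resulting variables say something about $\varphi$ itself? We test this by tilting $\varphi$ randomly along them and counting the local minima that remain. To include negative $\alpha_i$ and the limit $\alpha_i=\infty$, we use the parameters $\beta_i=1/\alpha_i$ and put

$$
\varphi_\theta=\varphi+\sum_{i=1}^{p-1}\theta_i(s_i+\beta_ir_i). \tag{1.2}
$$

The $\theta_i$ are independent and uniform on $[-\sigma_i,\sigma_i]$, where $0<\sigma_i\le1$ and $\sigma_i|\beta_i|\le1/2$. The function $\varphi_\theta$ is again a sum of $p$ linear ratios. We also consider random constant terms in the numerators:

$$
\widehat\varphi_\theta=\sum_{i=1}^p\frac{N_i+\theta_i}{D_i}. \tag{1.3}
$$

Here there are $p$ independent variables $\theta_i$, uniform on $[-\sigma_i,\sigma_i]$ with $0<\sigma_i\le1$.

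An *$\epsilon$-well* of a function $f$ is a connected component of a set $\{f<c+\epsilon\}$ on which the infimum of $f$ equals $c$. It represents a local minimum of depth at least $\epsilon$. Let $W_\epsilon(f)$ be the number of $\epsilon$-wells, and let $k_-$ and $k_0$ count the negative and the zero $\beta_i$. For fixed $p,\beta,\sigma$ and sufficiently large fixed $L$, we prove that, as $\epsilon\to0$,

$$
\sup\mathbb E\,W_\epsilon(\varphi_\theta)\asymp\epsilon^{-k_-/2}\log^{k_0}\frac1\epsilon,
\qquad
\sup\mathbb E\,W_\epsilon(\widehat\varphi_\theta)\asymp\log^{p-1}\frac1\epsilon .
$$

The suprema range over all instances satisfying (1.1), in all dimensions. Thus the first count stays bounded exactly for the variables allowed in [7]. Without noise, the worst-case order is $\epsilon^{-(p-1)/2}$.

These are smoothed bounds in the sense of Spielman and Teng [8]. Related results concern low-rank quasi-concave minimization [9] and the number of Pareto optima in binary optimization [10]. There the number of perturbed coefficients grows with $n$, and so do the bounds. Worst-case counts of local solutions have been studied for quadratic programs [11]. We know of no earlier bound on the expected number of local minima of a perturbed SLR.

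Several of our tools are known. Wells are the long zero-dimensional bars of persistent homology, and Lemma 1(b) is a simple case of its stability theorem [12]. Our reduced function is a variant of the implicitly convex-concave functions used in [13]. Barrier smoothing of parametric programs appears in [14], and self-concordant saddle functions in [15]. Bounding a Hessian determinant by the volume of an image is Aleksandrov's argument [16, Section 9.1]. The main new step is Theorem 1(iii), which dominates the Hessian by the derivative of a monotone map assembled from all scales of the barrier.

Section 2 proves the upper bounds, Section 3 constructs matching instances, and Section 4 concludes.

## 2. Theoretical framework

### 2.1. Wells and their properties

In this subsection all functions are continuous on compact convex sets, which carry their relative topology. Two points $x,x'$ are *$\epsilon$-separated* if every path between them contains a point where $f\ge\max\{f(x),f(x')\}+\epsilon$. It suffices to test polygonal paths.

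**Lemma 1.**

(a) *$W_\epsilon(f)$ is the largest size of a pairwise $\epsilon$-separated set. It is at most the number of local minimizers of $f$.*

(b) *If $|f-f'|\le\epsilon/4$, then $W_\epsilon(f)\le W_{\epsilon/2}(f')$.*

(c) *For a finite family, $W_\epsilon(\min_jf_j)\le\sum_jW_\epsilon(f_j)$.*

(d) *If $f(x)=\min_y\Psi(x,y)$, with $\Psi$ defined on a product, then $W_\epsilon(f)\le W_\epsilon(\Psi)$. Equality holds if $\Psi$ is convex in $y$.*

(e) *If $f(x,y)=f_1(x)+f_2(y)$, then $W_\epsilon(f)\ge W_\epsilon(f_1)W_\epsilon(f_2)$.*

*Proof.* (a) Let $U(x)$ be the component of $\{f<f(x)+\epsilon\}$ containing $x$. Two points are separated exactly when these components are disjoint. The minimum of $f$ on $U(x)$ is attained at a local minimizer $y$, and $U(y)\subset U(x)$ is a well. Every well equals $U(y)$ for each of its minimizers $y$. Two wells that meet are nested, so they have the same minimum and coincide. These facts give both assertions.

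(b) An $\epsilon$-separated set for $f$ is $\epsilon/2$-separated for $f'$.

(c) Assign each point of a separated set to an index attaining the minimum there. The points assigned to $j$ are separated for $f_j$.

(d) Lift separated points of $f$ to minimizers in their fibres. Paths project, so the lifts are separated.

Conversely, let $(x,y)$ and $(x',y')$ be separated for $\Psi$, and put $c=\max\{\Psi(x,y),\Psi(x',y')\}+\epsilon$. Suppose that a path in $\{f<c\}$ joins $x$ to $x'$. By compactness, it splits into finitely many arcs, on each of which $\Psi<c$ for one fixed second argument. Convexity lets us join these lifted arcs, and the two given points, by segments in fibres within $\{\Psi<c\}$. This is a contradiction, so $x,x'$ are separated for $f$.

(e) Choose a minimizer in each well of $f_1$ and of $f_2$. A path between two distinct pairs must leave the product of the wells in which it starts. At the first exit, one summand has risen by $\epsilon$ and the other has not fallen. Apply this from both ends. □

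The separated tuples form a closed set, jointly with $\theta$. Hence the counts for (1.2) and (1.3) are upper semicontinuous in $\theta$, and their expectations are defined.

### 2.2. Equivalent problem and reduced function

Put $u_i=N_i/D_p$ for $i<p$, $z=N_p/D_p$ and $t=1/D_p$. The Charnes–Cooper map $x\mapsto(s,u,z,t)$ sends segments onto segments. Its image $Y\subset\mathbb R^{2p}$ is therefore compact and convex, and polygonal paths in $Y$ lift to $X$ with prescribed endpoints. Both objectives factor through this map, so we may count wells on $Y$. There,

$$
\varphi_\theta=z+\sum_{i<p}\phi_i,\qquad \phi_i=w_i\frac{u_i}{s_i}+\theta_is_i,\qquad w_i=1+\beta_i\theta_i\in[\tfrac12,\tfrac32].
$$

Divide the indices into $I_-,I_0,I_+$ according to the sign of $\beta_i$.

Fix a smooth function $\psi:\mathbb R\to\mathbb R$ with $\psi(a)=1/a$ on $[L^{-2},L^2]$, with $\psi'<0$ everywhere, and with $\psi,\psi',\psi''$ bounded. Put $R=2+4L^2\|\psi'\|_\infty$. For $i\in I_0$,

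$$
\phi_i=\min_{|a_i|\le L^2+2}\{\psi(a_i)u_i+R|a_i-s_i|+\theta_ia_i\}, \tag{2.1}
$$

because $R$ exceeds the Lipschitz constant of the other two terms.

For $i\in I_+$ let $\alpha_i=1/\beta_i$, and for $i\in I_-$ use the auxiliary value $\alpha_i=1$. The variable $\mu_i=r_i+\alpha_is_i$ lies in the initial branching interval of [7],

$$
H_i=[\min r_i+\alpha_i\min s_i,\ \max r_i+\alpha_i\max s_i].
$$

Let $\Delta_i$ be its length. Set $\underline\varsigma_i=\min s_i$, $\rho_i=3/(2\underline\varsigma_i)$ and $K_i=\rho_i/(2\alpha_i)$. The completed square of [7] gives the jointly convex function

$$
Q_i=\rho_i\max\left\{\frac{m_i^2}{4\alpha_i},\ u_i+\Big(\sqrt{\alpha_i}\,s_i-\frac{m_i}{2\sqrt{\alpha_i}}\Big)^2\right\}.
$$

It satisfies $Q_i-K_im_i^2/2=\rho_is_i\max\{0,\mu_i-m_i\}$. Since $0<w_i\le\rho_is_i$, for $i\notin I_0$ we have

$$
\phi_i=\min_{m_i\in H_i}\{w_im_i+(\theta_i-w_i\alpha_i)s_i+Q_i-\tfrac12K_im_i^2\}. \tag{2.2}
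$$

For $i\in I_+$, the coefficient $\theta_i-w_i\alpha_i$ equals $-\alpha_i$. Consequently,

$$
\phi_i=\min_{m_i\in H_i,\ \eta_i}\left\{m_i-\alpha_is_i+Q_i-\eta_im_i+\frac{(\eta_i+\beta_i\theta_i)^2}{2K_i}\right\}, \tag{2.3}
$$

where the minimum in $\eta_i$ is attained at $K_im_i-\beta_i\theta_i$.

In (2.1) and (2.3), the noise acts only on the new variables $a_i,\eta_i$. Minimizing over the other variables leads to functions of the form

$$
F(a,\eta)=\min_{y\in P}\Big\{g(y)+\sum_{i=1}^k\big(\psi(a_i)u_i+R|a_i-s_i|\big)-\eta^\top m\Big\}. \tag{2.4}
$$

Here $P$ is compact and convex, and $g$ is continuous and convex. The quantities $u_i,s_i$ and $m\in\mathbb R^l$ are coordinates of $y$, with $|u_i|,|s_i|\le L^2$. We consider $F$ on a box $\Omega=\Omega_a\times\Omega_\eta$, where $\Omega_a=[-L^2-2,L^2+2]^k$.

### 2.3. Barrier smoothing and the curvature estimate

We use the following facts from [17, Chapter 2 and Appendix 1]. The interior of every convex body $P$ carries a smooth barrier $B$ with positive definite Hessian and parameter $\vartheta=O(\dim P)$. In the local norm $\|v\|=(v^\top\nabla^2B(y)v)^{1/2}$,

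$$
|DB[v]|\le\sqrt\vartheta\,\|v\|,\qquad |D^3B[v,v,v']|\le2\|v\|^2\|v'\|. \tag{2.5}
$$

Moreover, $y+v\in P$ whenever $\|v\|\le1$. Hence an affine function $f$ satisfies

$$
|Df[v]|\le\|v\|\max_P|f|. \tag{2.6}
$$

Normalize $B$ to have minimum $0$, attained at $y_0$. Then

$$
B\big(hy_0+(1-h)y\big)\le\vartheta\log(1/h),\qquad y\in P,\quad 0<h\le1. \tag{2.7}
$$

The logarithmic barrier of a box has these properties too, and parameters add on products.

For a symmetric matrix $A$, write $\det_+A=\det A$ if $A\succeq0$, and $\det_+A=0$ otherwise.

**Theorem 1.** *For $0<h\le1/2$ there is a smooth function $F_h$ with the following properties.*

(i) *$|F_h-F|\le Ch\log(1/h)$ on $\Omega$.*

(ii) *$F_h$ is concave in $\eta$, and $-\nabla_\eta F_h\in m(P)$. If $|a_i|=L^2+2$, then $\operatorname{sign}(a_i)\,\partial_{a_i}F_h>1+L^2\|\psi'\|_\infty$.*

(iii) *For every $\eta$ and every $\Lambda\ge0$,*

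$$
\int_{\Omega_a}{\det}_+\big(\nabla^2_{aa}F_h+\Lambda I\big)\,da\le C\big(\Lambda+\log(1/h)\big)^k .
$$

*The constant $C$ depends only on $L,k,l,\dim P,\Omega_\eta$ and bounds for $|g|$ and $|m|$.*

*Proof.* By adding a bounded epigraph variable, we may assume that $g$ is affine. Work in the affine hull of $P$. Put $\widetilde B(q)=-\sum_i\log(1-q_i^2/R^2)$ on $(-R,R)^k$. For $h>0$, define

$$
F_h=\min_y\max_q\Big\{g+\sum_i\big(\psi(a_i)u_i+q_i(a_i-s_i)\big)-\eta^\top m+hB(y)-h\widetilde B(q)\Big\}.
$$

There is a unique saddle point $\omega=(y,q)$, and it is interior. With $\widehat B(\omega)=B(y)+\widetilde B(q)$, the saddle equations read

$$
h\nabla\widehat B(\omega)+S\omega+b(a)=0. \tag{2.8}
$$

Here $S$ is a constant skew-symmetric matrix, and $b(a)=(\sum_i\psi(a_i)\nabla u_i,\,-a)$ up to a term independent of $a$. The matrix $h\nabla^2\widehat B+S$ is invertible, so $\omega$ and $F_h$ are smooth in $(a,\eta,h)$. Differentiating the saddle value gives

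$$
\partial_{a_i}F_h=\psi'(a_i)u_i+q_i,\qquad\nabla_\eta F_h=-m,\qquad\partial_hF_h=B(y)-\widetilde B(q). \tag{2.9}
$$

(i) Both barriers are nonnegative. For the upper estimate, shrink a minimizer of (2.4) towards $y_0$ and use (2.7). For the lower estimate, take $q_i=(1-h)R\operatorname{sign}(a_i-s_i)$ for each $y$. Then $\widetilde B(q)\le k\log(1/h)$.

(ii) The function $F_h$ is a minimum of affine functions of $\eta$, and (2.9) gives its gradient. Stationarity in $q_i$ says that $a_i-s_i=2hq_i/(R^2-q_i^2)$. If $|a_i|=L^2+2$, then $|a_i-s_i|\geq2$. This forces $|q_i|>R/2$, with the sign of $a_i$. Now use (2.9).

(iii) Fix $\eta$ and $v\in\mathbb R^k$. Dots denote derivatives along the line through $a$ in direction $v$, and $\|\cdot\|$ is the local norm of $\widehat B$. Let $\vartheta$ now be the parameter of $\widehat B$.

Differentiate (2.8) and multiply by $\dot\omega$. The skew-symmetric term disappears, leaving

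$$
h\|\dot\omega\|^2=\sum_iv_i\big(\dot q_i-\psi'(a_i)\dot u_i\big). \tag{2.10}
$$

Put $C_0=1+L^2\|\psi''\|_\infty$ and define

$$
T_h(a)_i=q_i-\psi'(a_i)u_i+C_0a_i.
$$

These maps are bounded on $\Omega_a$ uniformly in $h$. By (2.10),

$$
v^\top DT_h\,v\ge h\|\dot\omega\|^2+|v|^2. \tag{2.11}
$$

Next differentiate (2.8) twice and multiply by $\ddot\omega$:

$$
h\|\ddot\omega\|^2=-hD^3\widehat B[\dot\omega,\dot\omega,\ddot\omega]-\sum_i\psi''(a_i)v_i^2\,\ddot u_i .
$$

By (2.5) and (2.6), this gives $h\|\ddot\omega\|\le2h\|\dot\omega\|^2+C_0|v|^2$. Differentiating the last identity of (2.9) twice and using (2.11), we obtain

$$
h\,\big|\partial_h\big(v^\top\nabla^2_{aa}F_h\,v\big)\big|
\le h\|\dot\omega\|^2+h\sqrt\vartheta\,\|\ddot\omega\|
\le C_1\,v^\top DT_h\,v. \tag{2.12}
$$

At $h=1$, (2.6) and (2.10) give $\|\dot\omega\|\le C|v|$. Then (2.6) and (2.9) give $\nabla^2_{aa}F_1\preceq C_2I$ for a constant $C_2>0$. Define

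$$
T(a)=(C_2+\Lambda)a+C_1\int_h^1T_\tau(a)\,\frac{d\tau}{\tau},
$$

and let $A$ be the symmetric part of $DT$. By (2.11), $A\succ0$, so $T$ is injective. Integrating (2.12) yields $\nabla^2_{aa}F_h+\Lambda I\preceq A$.

We also have $\det DT\ge\det A$, since $\det(I+S')\ge1$ for every skew-symmetric $S'$. This is the Ostrowski–Taussky inequality [18, Section 7.8]. Therefore

$$
\int_{\Omega_a}{\det}_+\big(\nabla^2_{aa}F_h+\Lambda I\big)\,da
\le\int_{\Omega_a}\det DT\,da=\operatorname{vol}T(\Omega_a).
$$

Finally, $|T|\le C(\Lambda+\log(1/h))$ on $\Omega_a$. □

### 2.4. Tilts along the branching variables

**Theorem 2.** *Under (1.1), the model (1.2) satisfies*

$$
\mathbb E\,W_\epsilon(\varphi_\theta)\le C\,\epsilon^{-k_-/2}\log^{k_0}(1/\epsilon),\qquad 0<\epsilon\le\tfrac12,
$$

*where $C$ depends only on $p,L,\beta,\sigma$. If all $\beta_i$ are positive, then*

$$
\mathbb E\,\sup_{\epsilon>0}W_\epsilon(\varphi_\theta)\le\prod_{i=1}^{p-1}\left(1+\frac{3\Delta_i}{8\sigma_i\underline\varsigma_i}\right). \tag{2.13}
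$$

*Proof.* Condition on the $\theta_i$ with $i\in I_-$. For these indices, replace $-K_im_i^2/2$ in (2.2) by the minimum of its tangents at a grid in $H_i$. A mesh of order $\sqrt\epsilon$ makes the total error at most $\epsilon/4$. There are $O(\epsilon^{-k_-/2})$ ways to choose one tangent for each index. By Lemma 1(b,c), it suffices to bound the expected number of $\epsilon/2$-wells for one choice.

Take $P=Y\times\prod_{i\notin I_0}H_i$, $k=k_0$ and $l=|I_+|$. Let the interior of $\Omega_\eta$ contain

$$
E=\prod_{i\in I_+}\big(K_iH_i+[-\beta_i\sigma_i,\beta_i\sigma_i]\big).
$$

Use (2.1)–(2.3) and apply Lemma 1(d) twice, first to introduce the new variables and then to minimize over $P$. The count is at most $W_{\epsilon/2}(F+\pi_\theta)$ on $\Omega$, where

$$
\pi_\theta=\sum_{i\in I_0}\theta_ia_i+\sum_{i\in I_+}\frac{(\eta_i+\beta_i\theta_i)^2}{2K_i}.
$$

The function $F$ has the form (2.4) and does not depend on the remaining random variables. Its data are bounded in terms of $p,L,\beta$. If $k+l=0$, the count is $1$, so assume $k+l>0$.

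Choose $h=c\epsilon^2$, with $c$ small enough that $|F_h-F|\le\epsilon/8$. By Lemma 1(a,b), it suffices to count the local minimizers of $F_h+\pi_\theta$. By Theorem 1(ii), the outward derivative is positive on every facet of $\Omega$. All local minimizers are therefore interior, and they satisfy

$$
\theta_i=-\partial_{a_i}F_h\quad(i\in I_0),\qquad
\beta_i\theta_i=-K_i\partial_{\eta_i}F_h-\eta_i\quad(i\in I_+).
$$

Write these equations as $\theta=\Gamma(a,\eta)$, and let $\mathcal H$ be the Hessian of $F_h+\pi_\theta$. Let $Z\subset\Omega$ be the set where $\mathcal H\succeq0$ and $\Gamma$ lies in the support of the noise. On $Z$ we have $\eta\in E$ and $0\preceq\mathcal H_{\eta\eta}\preceq\operatorname{diag}(1/K_i)$. Fischer's inequality $\det\mathcal H\le\det\mathcal H_{aa}\det\mathcal H_{\eta\eta}$ [18, Section 7.8] gives

$$
|\det D\Gamma|=\det\mathcal H\prod_{i\in I_+}\frac{K_i}{\beta_i}
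\le{\det}_+(\nabla^2_{aa}F_h)\prod_{i\in I_+}\frac1{\beta_i}\quad\text{on }Z.
$$

The area formula states that

$$
\int\#\big(Z\cap\Gamma^{-1}(\theta)\big)\,d\theta=\int_Z|\det D\Gamma|\,da\,d\eta. \tag{2.14}
$$

By Theorem 1(iii), the right side is $O(\log^{k_0}(1/\epsilon))$. Dividing by the volume of the noise box proves the first assertion.

If all $\beta_i$ are positive, there are no tangents and no variables $a_i$. The resulting bound is $\operatorname{vol}E/\prod_i(2\sigma_i\beta_i)$, which is the right side of (2.13). Let $\epsilon\downarrow0$ and use monotone convergence. □

**Remark 1.** Any finite set of strict local minimizers is $\epsilon$-separated for small $\epsilon$. Thus (2.13) also bounds the expected number of all strict local minimizers.

**Remark 2.** The error of the initial relaxation in [7] is bounded using $\xi(\alpha_i)=\Delta_i^2/(16\alpha_i\underline\varsigma_i)$. The $i$th random term in (1.2) varies over $X$ by at most $\kappa_i=\sigma_i\Delta_i/\alpha_i$. When $\Delta_i>0$, the $i$th factor of (2.13) equals $1+6\xi(\alpha_i)/\kappa_i$. So the function minimized in [7] to select $\alpha_i$ also controls the number of local minima.

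### 2.5. Random constant terms

**Theorem 3.** *Under (1.1), the model (1.3) satisfies*

$$
\mathbb E\,W_\epsilon(\widehat\varphi_\theta)\le C\log^{p-1}(1/\epsilon),\qquad0<\epsilon\le\tfrac12,
$$

*where $C$ depends only on $p,L,\sigma$.*

*Proof.* Put $\chi=\theta_p+\sum_{i<p}\theta_i\psi(a_i)$. As in (2.1),

$$
\widehat\varphi_\theta=\min_{a\in\Omega_a}\Big\{z+\sum_{i<p}\big(\psi(a_i)u_i+R|a_i-s_i|\big)+t\chi\Big\}.
$$

Also, $t\chi=t^2/2+\min_\eta\{(\eta+\chi)^2/2-\eta t\}$. We therefore use (2.4) with $P=Y$, $k=p-1$, $l=1$, $g=z+t^2/2$ and $m=t$. Set $\pi_\theta=(\eta+\chi)^2/2$, and let the interior of $\Omega_\eta$ contain all possible values of $t-\chi$.

As before, it suffices to count the local minimizers of $F_h+\pi_\theta$ with $h=c\epsilon^2$. Write $t_h=-\partial_\eta F_h\in[L^{-1},L]$. At a local minimizer, $\eta$ is interior and $\eta+\chi=t_h$. Hence $|\partial_{a_i}\pi_\theta|\le L\|\psi'\|_\infty$, so $a$ is interior by Theorem 1(ii). The stationarity equations are equivalent to

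$$
\theta_i=-\frac{\partial_{a_i}F_h}{t_h\psi'(a_i)}\quad(i<p),\qquad
\theta_p=t_h-\eta-\sum_{i<p}\theta_i\psi(a_i).
$$

They define a smooth map $\Gamma$. Define $\mathcal H$ and $Z$ as before, evaluating the Hessian at $\theta=\Gamma(a,\eta)$.

Differentiating the stationarity equations gives $\mathcal H+(D_\theta\nabla\pi_\theta)D\Gamma=0$. Subtracting multiples of the row indexed by $\eta$ from the other rows shows that

$$
|\det D_\theta\nabla\pi_\theta|=t_h^{p-1}\prod_{i<p}|\psi'(a_i)|,
$$

which is bounded away from zero on $\Omega$. On $Z$ we have $\mathcal H_{\eta\eta}\le1$ and $0\preceq\mathcal H_{aa}\preceq\nabla^2_{aa}F_h+\Lambda I$ for a constant $\Lambda$. Thus

$$
|\det D\Gamma|\le C\,{\det}_+(\nabla^2_{aa}F_h+\Lambda I)\quad\text{on }Z.
$$

Now apply (2.14) and Theorem 1(iii). □

## 3. Extremal instances

The logarithmic lower bounds need a function with large variation and small errors in the trapezoidal rule. We adapt the multiscale series familiar from the Zygmund class [19]. The variation is estimated by Stein's stopping-time argument [20].

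Let $\nu$ be the probability measure on $[0,1]$ that divides the mass of each triadic interval among its three children in the proportions $\frac14,\frac12,\frac14$. For $J=[x,x']$, put

$$
e_J(f)=\frac1{|J|}\int_Jf-\frac{f(x)+f(x')}2.
$$

**Lemma 2.** *There are absolute constants $A,c>0$ such that, for every sufficiently large integer $\ell$, some $\gamma\in C^1[0,1]$ has the following properties.*

(a) *$\gamma(0)=\gamma(1)=0$, $|\gamma|\le1$ and $|\gamma'|\le3^{\ell+1}$. The interval $[0,1]$ splits into at most $4\cdot3^\ell$ pieces on which $\gamma$ is monotone.*

(b) *$|e_J(\gamma)|\le A\nu(J)$ for every interval $J$.*

(c) *$\int_0^1|\gamma'|\ge c\ell$.*

*Proof.* On each triadic interval $I$ of level $j$, let $\gamma_j$ be $\nu(I)$ times the function $x^2(1-x)^2$, transferred affinely from $[0,1]$ to $I$. Then $\gamma_j'$ is Lipschitz on $[0,1]$, and within $I$,

$$
|\gamma_j|\le\nu(I),\qquad|\gamma_j'|\le3^j\nu(I),\qquad|\gamma_j''|\le2\cdot9^j\nu(I).
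$$

Put $\gamma=\sum_{j=1}^\ell\pm\gamma_j$, with signs to be chosen. We have $\nu(I)\le2^{-j}$, and $\gamma$ is a polynomial of degree at most four on each interval of level $\ell$. This gives (a).

For (b), note that adjacent intervals of the same level have masses within a factor $2$. Indeed, they descend from adjacent siblings through outer children only. Choose $j_0$ with $2\cdot3^{-j_0}\le|J|<6\cdot3^{-j_0}$. Then $J$ contains an interval of level $j_0$ and meets at most seven such intervals. Each of these has mass at most $2^6\nu(J)$.

An interval of level $j$ meeting $J$ therefore has mass at most $2^6\,2^{j_0-j}\nu(J)$ if $j\ge j_0$, and at most $2^6\,4^{j_0-j}\nu(J)$ if $j<j_0$. Use $|e_J(f)|\le2\sup_J|f|$ in the first case and $|e_J(f)|\le|J|^2\sup_J|f''|$ in the second. We obtain

$$
|e_J(\gamma)|\le C\nu(J)\Big(\sum_{j\ge j_0}2^{j_0-j}+\sum_{j<j_0}(4/9)^{j_0-j}\Big)\le A\nu(J).
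$$

For (c), the average of $|\sum_j\pm\gamma_j'|$ over all signs is at least $\max_j|\gamma_j'|$. So we can choose signs with $\int|\gamma'|\ge\int\max_j|\gamma_j'|$.

Let $M$ equal $\nu(I)/|I|$ on each interval $I$ of level $\ell$. Then $\int\sqrt M=\varrho^\ell$, where $\varrho=(\sqrt3+\sqrt{3/2})/3<1$. For $1\le\lambda\le\varrho^{-2\ell}/4$,

$$
\nu\{M\le\lambda\}=\int_{\{M\le\lambda\}}M\le\sqrt\lambda\,\varrho^\ell\le\tfrac12.
$$

Consider the maximal triadic intervals of level at most $\ell$ with $\nu(I)>\lambda|I|$. Their total mass is at least $1/2$. By maximality, each satisfies $\nu(I)\le\frac32\lambda|I|$, so their total length is at least $1/(3\lambda)$.

The derivative of $x^2(1-x)^2$ exceeds $1/10$ on $[1/8,3/8]$. Hence $\max_j|\gamma_j'|\ge\lambda/10$ on a set of length at least $1/(12\lambda)$. Integrating in $\lambda$ gives

$$
\int\max_j|\gamma_j'|\ge\tfrac1{120}\log(\varrho^{-2\ell}/4),
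$$

which proves (c). □

We next turn this function into instances with two ratios.

**Lemma 3.** *Let $\theta$ be uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1$. For all sufficiently small $\epsilon$ there are polytopes $Y_1,Y_2$ in $(s,u,z)$-space such that*

$$
\mathbb E\,W_\epsilon\Big(\big(z+\tfrac us+\theta s\big)\big|_{Y_1}\Big)\ge c\log\frac1\epsilon,\qquad
\mathbb E\,W_\epsilon\Big(\big(z+\tfrac{u+\theta}s\big)\big|_{Y_2}\Big)\ge c\log\frac1\epsilon,
$$

*with $c>0$ independent of $\epsilon$. On both polytopes, $1/2\le s\le2$, and $|u|,|z|$ are bounded by an absolute constant.*

*Proof.* Take the largest $\ell$ with $\sigma27^{-\ell}\ge12\epsilon$. For $v\in[1,2]$, define

$$
G(v)=\sigma\int_0^{v-1}\gamma,\qquad
\lambda_\pm(v)=\tfrac12+A\nu([0,v-1])\pm\tfrac12G'(v).
$$

Both $\lambda_\pm$ are nonnegative and bounded by $1+A$. Lemma 2(b) gives, for all $v,v'\in[1,2]$,

$$
G(v)+\lambda_-(v)(v-v')\ge G(v')+\lambda_+(v')(v-v'). \tag{3.1}
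$$

Let $V$ be a grid in $[1,2]$ of mesh at most $\epsilon/2$. Define $Y_1$ as the convex hull of the points

$$
(s,u,z)=\big(v,\ v^2\lambda_-(v),\ G(v)-v\lambda_-(v)\big),\qquad v\in V.
$$

At such a point, $z+u/v'=G(v)+\lambda_-(v)\,v(v-v')/v'$. Since $v(v-v')/v'\ge v-v'$, (3.1) implies

$$
z+u/v'\ge G(v')+\lambda_+(v')(s-v').
$$

This inequality is affine in $(s,u,z)$, so it holds on $Y_1$. Taking $v'=s$ gives $z+u/s\ge G(s)$ on $Y_1$, with equality at the generating points.

Define $Y_2$ as the convex hull of the points

$$
(s,u,z)=\big(1/v,\ -\lambda_-(v),\ G(v)+v\lambda_-(v)\big),\qquad v\in V.
$$

Since $v-v'\ge v'(1-v'/v)$, (3.1) gives

$$
z+uv'\ge G(v')+\lambda_+(v')\,v'(1-v's)
$$

at these points, and hence on $Y_2$. Taking $v'=1/s$ gives $z+u/s\ge G(1/s)$, again with equality at the generating points.

Use the continuous coordinate $v=s$ on $Y_1$ and $v=1/s$ on $Y_2$. In both cases the perturbed objective is at least $G(v)+\theta v$, with equality at the generating points. It therefore suffices to find $\epsilon$-separated points of $V$ for $G(v)+\theta v$.

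Put $\delta=3^{-\ell}$. Call an increasing piece of $\gamma$ with range $[b,b']$ *active* if $-\theta/\sigma\in[b+\delta,b'-\delta]$. On the corresponding interval of $[1,2]$, the function $G(v)+\theta v$ has an interior minimum. By the bound on $\gamma'$, both endpoint values exceed this minimum by at least

$$
\frac{\sigma\delta^2}{2\cdot3^{\ell+1}}\ge2\epsilon.
$$

The function is $2$-Lipschitz, so the interior of this interval contains a point of $V$ whose value is within $\epsilon$ of the minimum. Points chosen in this way for different active pieces are $\epsilon$-separated.

The increasing pieces carry half of the variation of $\gamma$. The expected number of active pieces is therefore at least $\frac12(c\ell/2-8)$, which has order $\log(1/\epsilon)$. □

**Theorem 4.** *Fix $p,\beta,\sigma$ as in (1.2). There are $L_0=L_0(p,\beta)$ and $c>0$ such that, for each $0<\epsilon\le1/2$, some instance over a polytope in $\mathbb R^{3(p-1)}$ satisfies (1.1) with $L=L_0$ and*

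$$
\mathbb E\,W_\epsilon(\varphi_\theta)\ge c\,\epsilon^{-k_-/2}\log^{k_0}(1/\epsilon).
$$

*The corresponding statement holds for (1.3), with $L_0=L_0(p)$ and the lower bound $c\log^{p-1}(1/\epsilon)$.*

*Proof.* Since $W_\epsilon\ge1$, we may assume that $\epsilon$ is small. Take $X=\prod_{i<p}X_i$, with coordinates $(s_i,u_i,z_i)$ on $X_i$. Set

$$
N_i=u_i,\quad D_i=s_i\quad(i<p),\qquad N_p=\sum_{i<p}z_i,\quad D_p=1.
$$

Both perturbed objectives are sums of functions of separate factors, and $\theta_p$ only adds a constant in (1.3). By Lemma 1(e) and independence, lower bounds for the expectations multiply.

For (1.3), take each $X_i$ to be the polytope $Y_2$ of Lemma 3, built with $\sigma=\sigma_i$. For (1.2), take $Y_1$ when $\beta_i=0$ and the point $(1,0,0)$ when $\beta_i>0$.

When $\beta_i<0$, put $b=-1/\beta_i$ and $\ell=\lfloor\sqrt{b/(16\epsilon)}\rfloor$. Let $X_i$ be the convex hull of the points $(v,bv^2,-bv)$ for $v=1,1+1/\ell,\dots,2$. On this factor the objective is

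$$
(1+\beta_i\theta_i)\,\frac{u_i-bs_i^2}{s_i}.
$$

It vanishes at the $\ell+1$ generating points. Whenever $s_i$ is midway between consecutive grid values, we have $u_i-bs_i^2\ge b/(4\ell^2)$, so the objective is at least $b/(16\ell^2)\ge\epsilon$. The generating points are therefore $\epsilon$-separated for every $\theta_i$. □

**Remark 3.** When all $\beta_i$ are negative, the proofs of Theorems 2 and 4 apply to each fixed $\theta$. Taking $\theta=0$ shows that the worst-case number of $\epsilon$-wells of the unperturbed problem has order $\epsilon^{-(p-1)/2}$.

## 4. Conclusions

For fixed $p$, fixed noise and data satisfying (1.1), we have determined the largest expected number of deep local minima up to constant factors. Each tilted variable $s_i+\beta_ir_i$ contributes a bounded factor if $\beta_i>0$, a factor $\log(1/\epsilon)$ if $\beta_i=0$, and a factor $\epsilon^{-1/2}$ if $\beta_i<0$. Random constant terms in the numerators reduce the worst-case order from $\epsilon^{-(p-1)/2}$ to $\log^{p-1}(1/\epsilon)$.

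These results count local minima and do not bound the running time of an algorithm. The family (1.2) also omits $\alpha_i=0$, which corresponds to random weights on the ratios. Determining the order in that case is a natural next question.
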